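\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\x}{\mathbf{x}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{Crossings of error probability curves of linear codes over erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the crossings of the erasure error curves of two linear codes with the same length $n$ and dimension, for a fixed field and a fixed rate in $(0,1)$. The largest possible number has order $n$. With high probability, the decoding error curves of two independent random codes cross at least $(\kappa-o(1))\sqrt n$ times, for an explicit $\kappa>0$. For an explicit open set of rates containing $1/2$, this count is asymptotically exact, and the crossings of the ambiguity curves are counted as well. At rate $1/2$ the latter are asymptotically half as many.
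\end{abstract}

\section{Introduction}

Lemes and Firer \cite{LF} expressed the ambiguity probability $P_{\amb}$ and the decoding error probability $P_{\dec}$ of a linear code through its support-matrix, and related that matrix to the spectra of the generalized weights. They showed how to rank codes when the erasure probability $p$ is small. They also noticed that the curves of some short AMDS codes, with different parameters, cross as $p$ grows. This suggests a question: \emph{how many times do the curves of two $[n,k]_q$-codes cross, typically and at most?}

The closest results we know concern network reliability, which is $1-P_{\amb}$ for the cut code of a graph. Colbourn, Harms and Myrvold \cite{CHM} found two crossings, and Kelmans \cite{Kel} showed that any number can occur between graphs with equally many vertices and edges. Those pairs are specially constructed. For random codes, Chan, Fu and Xiong \cite{CFX} computed the means of both probabilities and the variance of $P_{\amb}$, which do not determine how often a difference changes sign.

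We show that many crossings are typical (Theorem \ref{main}). Fix $q$ and a rate $\rho\in(0,1)$, and let $h$ be the $q$-ary entropy function on $[0,1-1/q]$. With high probability, the curves $P_{\dec}$ of two independent random codes cross at least $(\kappa_{\dec}-o(1))\sqrt n$ times, where
\begin{equation}\label{kappa}
\kappa_{\dec}=\frac1\pi\Big(\arcsin\sqrt{1-1/q}-\arcsin\sqrt{h^{-1}(1-\rho)}-\arcsin\sqrt{h^{-1}(\rho)}\Big)>0 .
\end{equation}
The last two terms contain the Gilbert--Varshamov distances of the codes and of their duals. For the rates satisfying condition (\ref{mid}) below we prove the matching upper bound, and we find the constant for $P_{\amb}$ too. The condition holds near $\rho=1/2$ for every $q$; for $q=2$ it amounts numerically to about $0.22<\rho<0.78$. Binary codes of rate $1/2$ give about $0.0348\sqrt n$ crossings for decoding and $0.0174\sqrt n$ for ambiguity. In Section \ref{sep} we show that the maximum over all pairs of a fixed rate has order $n$.

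In the range where the crossings are found, the difference of two random curves behaves like a Kostlan polynomial \cite{EK}. Local convergence and uniform integrability are an established way of counting zeros when the coefficients are independent (see \cite{FK}). Ours are dependent, and the high moments of the weight distribution are not Gaussian, as shown by Linial and Mosheiff \cite{LM} (see also \cite{BEL}). In Section \ref{gauss} we restore Gaussian moments by removing the rare weights of the code and of its dual simultaneously.

\section{Basic definitions and notation}

\subsection{Error probabilities and spectra}

Let $C$ be an $[n,k]_q$-linear code and $m=n-k$. Coordinates are erased independently with probability $p$. For a set $R$ of coordinates, $\F^R$ is the space of vectors supported in $R$, and $[\mathbf 0]_R=C\cap\F^R$. We write $w(\cdot)$ for the support size of a vector or subspace. The spectra-matrix has as entries the numbers $A^i_w$ of $i$-dimensional subcodes of support size $w$. The support-matrix has as entries the numbers $a^i_r$ of $r$-sets $R$ with $\dim[\mathbf 0]_R=i$.

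Throughout, $\ast$ stands for either $\amb$ or $\dec$. Put $\delta_i=\min\{i,1\}$ in the first case and $\delta_i=1-q^{-i}$ in the second. With $b_r(p)=p^r(1-p)^{n-r}$, we have \cite[Sec.~II]{LF}
\[
P_\ast(p)=\sum_r Q_r\,b_r(p),\qquad Q_r=\sum_i a^i_r\delta_i=\sum_{|R|=r}\delta_{\dim[\mathbf 0]_R}.
\]
We shall compare $P_\ast$ with the multiple $\delta_1W$ of
\[
W(p)=\sum_w A^1_wp^w=\sum_r B_r\,b_r(p),\qquad B_r=\sum_w A^1_w\binom{n-w}{r-w}.
\]

\subsection{Crossings}

Given two $[n,k]_q$-codes, $\Delta$ denotes the value of a quantity for the first minus its value for the second. A \emph{crossing} is a point of $(0,1)$ where $\Delta P_\ast$ changes sign. The number of crossings in an interval $I$ is $N_\ast(I)$, and the total number is $N_\ast$.

In the variable $y=p/(1-p)$, crossings are the positive points where $\sum_r\Delta Q_ry^r$ changes sign. For ambiguity, $\Delta Q_r=0$ when $r>m$. For decoding, the identity $\dim[\mathbf 0]_R=|R|-m+\dim(C^\perp\cap\F^{\bar R})$, where $\bar R$ is the complement of $R$, gives
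\begin{equation}\label{dual}
\Delta Q_r=q^{m-r}\Delta Q^\perp_{n-r}.
\end{equation}
So two decoding curves cross at $y$ exactly when those of the dual codes cross at $q/y$.

\subsection{Random codes}

Until Section \ref{sep}, $q$ and $\rho\in(0,1)$ are fixed, $k=\rho n+O(1)$, and the two codes are independent and uniformly distributed. Moments are computed with each code replaced by the kernel of a uniform $m\times n$ matrix $H$. This changes probabilities by $O(q^{-k})$.

We write $\|Z\|_2=(\E|Z|^2)^{1/2}$ and $\varepsilon=n^{-1/3}$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in the other variables. ``With high probability'' (w.h.p.) means with probability tending to $1$. The positive constants $c,K$ do not depend on $n$ and may change from line to line.

Put $\sigma(p)^2=q^{-m}(1+(q-1)p^2)^n$. The formula
\begin{equation}\label{tilt}
T_p(R,R')=\sigma(p)^{-2}\,b_{|R|}(p)\,b_{|R'|}(p)\,q^{|R\cap R'|-m}
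\end{equation}
defines a probability law on pairs of sets, with independent coordinates. Under it, $|R|$ and $|R\cap R'|$ are binomial with respective success probabilities
\[
\eta(p)=\frac{p+(q-1)p^2}{1+(q-1)p^2}\qquad\text{and}\qquad\frac{qp^2}{1+(q-1)p^2}<\eta(p).
\]

\subsection{Three thresholds}

Let
\[
\theta(p)=\arctan(p\sqrt{q-1}),\qquad \omega(p)=\sin^2\theta(p),\qquad \tilde p=\frac{1-p}{1+(q-1)p}.
\]
The functions $\omega$ and $\eta=\omega+(1-\omega)p$ have positive derivatives on $(0,1)$. Define $p_0,p_1,p_2\in(0,1)$ by
\[
h(\omega(p_0))=1-\rho,\qquad \eta(p_1)=1-\rho,\qquad h(\omega(\tilde p_2))=\rho .
\]
Our count of all crossings will be exact under the condition
\begin{equation}\label{mid}
p_0<p_1<p_2 .
\end{equation}

\begin{prop}\label{basic}
\begin{enumerate}
\item[(i)] $\theta(p)+\theta(\tilde p)=\theta(1)$ and $\eta(p)+\eta(\tilde p)=1$.
\item[(ii)] Replacing $\rho$ by $1-\rho$ replaces $(p_0,p_1,p_2)$ by $(\tilde p_2,\tilde p_1,\tilde p_0)$.
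\item[(iii)] $p_0<p_2$ for every rate.
\item[(iv)] For $\rho=1/2$, $\theta(p_1)$ is the mean of $\theta(p_0)$ and $\theta(p_2)$. Hence (\ref{mid}) holds near $\rho=1/2$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Item (i) is a direct calculation and implies (ii). For (iii) we use the entropic uncertainty principle \cite{OP}. For a nonzero function $f$ on $\F_q$, the base-$q$ entropies of the normalized $|f|^2$ and $|\hat f|^2$ add up to at least $1$, and equality forces $|f|$ to be constant on its support. Taking $f=(1,p,\dots,p)$ gives $h(\omega(p))+h(\omega(\tilde p))>1$ for $0<p<1$. At $p=p_0$ this says $\tilde p_0>\tilde p_2$. Item (iv) follows from the others.
\end{IEEEproof}

Let $\bar p$ be the point of $[p_0,p_2]$ nearest to $p_1$, and set
\[
\kappa_{\amb}=\frac{\theta(\bar p)-\theta(p_0)}{\pi},\qquad \kappa_{\dec}=\frac{\theta(p_2)-\theta(p_0)}{\pi}.
\]
By item (i), the second expression agrees with (\ref{kappa}).

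\section{Fluctuations of the support-matrix and of the spectra}\label{gauss}

We first show that the fluctuations of $Q_r$ come mostly from one-dimensional subcodes, and then that those are Gaussian.

\subsection{Reduction to one-dimensional subcodes}

The following expansion is that of Delsarte's bilinear forms scheme \cite{Del}. Fix a nontrivial additive character $\psi$ of $\F_q$. For a subspace $V\subseteq\F_q^n$ of dimension $i\le m$, let $\chi_V=\sum_M\psi(\operatorname{tr}MH^T)$, summed over the $m\times n$ matrices with row space $V$. These variables are orthogonal, and
\[
\E\chi_V^2=n_i:=\prod_{l<i}(q^m-q^l)\ge q^{mi}/4 .
\]
Since $\sum_{U\subseteq V}\chi_U=q^{mi}\mathbf 1[V\subseteq C]$, M\"obius inversion in the subspace lattice gives
\begin{equation}\label{chi}
\chi_V=\sum_{U\subseteq V}\mu(U,V)\,q^{m\dim U}\,\mathbf 1[U\subseteq C].
\end{equation}
In particular $\chi_V$ depends only on $C\cap V$.

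\begin{lemma}\label{expand}
For $|R|=r$ we have $\delta_{\dim[\mathbf 0]_R}=\sum_{V\subseteq\F^R}c_{r,i}\,\chi_V/n_i$, where $i=\dim V\le m$ and
\[
|c_{r,i}|\le5q^{\binom i2},\qquad c_{r,1}=\delta_1+O(q^{r-m})\quad(1\le r\le m),\qquad c_{m,1}\ge\delta_1/4 .
\]
\end{lemma}

\begin{IEEEproof}
The left side is a function of the rank of the submatrix $H_R$. So its Fourier coefficient at a matrix $M$ supported in $R$ depends only on $r$ and the rank of $M$. This gives the expansion, and by (\ref{chi})
\[
c_{r,i}=\sum_{U\subseteq V}\mu(U,V)\,\E\big[\delta_{\dim[\mathbf 0]_R}\mid U\subseteq C\big].
\]
The first bound follows from $\sum_U|\mu(U,V)|=\prod_{l<i}(1+q^l)$. Also, $c_{r,1}$ is the mean increase of $\delta_{\dim[\mathbf 0]_R}$ when one column of $H_R$ is set to zero. The increase lies in $[0,1]$ and equals $\delta_1$ if the columns were independent. For $r\le m$ that event has probability $1-O(q^{r-m})$, and at least $1/4$.
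\end{IEEEproof}

Put $e_r=\Delta Q_r-\delta_1\Delta B_r$. The one-dimensional terms in the expansion of $\Delta Q_r$ add up to $\gamma_r\Delta B_r$, where $\gamma_r=c_{r,1}/(1-q^{-m})$. Hence, for $r\le m$, the term of $e_r$ indexed by $V\ne0$ has mean square at most $Kv_r(V)$, where
\[
v_r(V)=\binom{n-w(V)}{r-w(V)}^2\cdot
\begin{cases}q^{2(r-m)-m},&\dim V=1,\\ q^{i(i-1-m)},&\dim V=i\ge2.\end{cases}
\]
The squared binomial counts the pairs of $r$-sets with $V\subseteq\F^{R\cap R'}$. A space of dimension $j$ has at most $4q^{i(j-i)}$ subspaces of dimension $i$, and
\begin{equation}\label{geom}
\sum_{i\ge i_0}q^{i(j-i)}q^{i(i-1-m)}\le q^{i_0(j-m)}\qquad(j\le m,\ i_0\ge1).
\end{equation}
Taking $j=|R\cap R'|\le r$ and using (\ref{tilt}), we obtain
\begin{equation}\label{vsum}
b_r(p)^2\sum_Vv_r(V)\le Kq^{r-m}\sigma(p)^2\,T_p(|R|=r)\qquad(r\le m).
\end{equation}

\begin{prop}\label{reduce}
\begin{itemize}
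\item[(a)] $b_r(p)\|\Delta Q_r\|_2\le K\sigma(p)$ for all $r$ and $0<p<1$.
\item[(b)] $\|\Delta P_\ast(z)\|_2\le K|\sigma(z)|\,e^{Kn(\operatorname{Im}z)^2}$ in a fixed complex neighborhood of $[p_0,p_2]$.
\item[(c)] $b_r(p)\|e_r\|_2\le K\sigma(p)\,e^{-cn(p_1-p)^2}$ for all $r$ and $0<p\le p_1$.
\item[(d)] $b_m(p_1)\|\Delta Q_m-\gamma_m\Delta B_m\|_2\le K\sigma(p_1)\,e^{-cn}$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
Let $j=|R\cap R'|$. The covariance of $\delta_{\dim[\mathbf 0]_R}$ and $\delta_{\dim[\mathbf 0]_{R'}}$ is $O(q^{j-m})$, by (\ref{geom}) if $j\le m$ and trivially otherwise. With (\ref{tilt}) this gives (a).

For complex $z$ we have
\begin{equation}\label{cplx}
|b_r(z)|=(|z|+|1-z|)^n\,b_r(p_z),\qquad p_z=\frac{|z|}{|z|+|1-z|}.
\end{equation}
So the same covariance bound gives $\|\Delta P_\ast(z)\|_2\le K(|z|+|1-z|)^n\sigma(p_z)=K|\sigma(z)|e^{ng(z)}$. The function $g$ is smooth, even in $\operatorname{Im}z$ and zero on $(0,1)$. This proves (b).

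For every $r$,
\[
b_r(p)^2\|e_r\|_2^2\le K\sigma(p)^2\min\{1,q^{r-m}\}\,T_p(|R|=r).
\]
For $r\le m$ this is (\ref{vsum}). For $r>m$, bound $\Delta Q_r$ by the covariance estimate, and $\Delta B_r$ by the pairwise independence of the events $V\subseteq C$ for distinct lines $V$. If $r$ is below the midpoint of $n\eta(p)$ and $m$, the factor $q^{r-m}$ gives (c). Otherwise Hoeffding's inequality does.

By (\ref{geom}) with $i_0=2$, the square of the left side of (d) is at most $K\sigma(p_1)^2$ times the $T_{p_1}$-mean of $\min\{1,q^{j-m}\}$. Since $j$ is binomial with mean at most $m-cn$, this is exponentially small.
\end{IEEEproof}

\subsection{Gaussian moments}

For real functions on $\F_q^n$ put
\[
X(f)=\sum_{\x\in C}f(\x),\qquad\langle f,g\rangle=q^{-m}\sum_\x f(\x)g(\x),\qquad\hat f(\xi)=q^{-m}\sum_\x f(\x)\psi(\xi\cdot\x).
\]
Then $\|f\|^2:=\langle f,f\rangle=q^{-k}\sum_\xi|\hat f(\xi)|^2$. If $f$ is \emph{radial}, that is, a function of the weight, so is $\hat f$, and $\|\Delta X(f)\|_2\le K\|f\|$ by pairwise independence of lines.

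The function $\phi_p(\x)=p^{w(\x)}/\sigma(p)$ has norm $1$, and $\hat\phi_p(\xi)$ is a positive multiple of $\tilde p^{\,w(\xi)}$. Moreover,
\begin{equation}\label{cos}
\Delta X(\phi_p)=\frac{(q-1)\Delta W(p)}{\sigma(p)},\qquad\langle\phi_p,\phi_{p'}\rangle=\cos^n\big(\theta(p)-\theta(p')\big).
\end{equation}
Call a radial $f$ \emph{admissible} if $|f|\le n\phi_p$ and $|\hat f|\le n\hat\phi_p$ for some $p\in[p_0+\varepsilon,p_2-\varepsilon]$.

\begin{lemma}\label{trunc}
For every admissible $f$ there is a radial $f^\circ$ such that $\|f-f^\circ\|$, $\|f^\circ\|_\infty$ and $\|\widehat{f^\circ}\|_\infty$ are negligible.
\end{lemma}

\begin{IEEEproof}
Let $S_w=\binom nw(q-1)^w$ be the size of the sphere of weight $w$. Let $\mathcal A$ be the union of the spheres with $S_w\le q^m/(2n+2)$, and $\mathcal B$ the union of those with $S_w\le q^k/(2n+2)$. On the sphere of weight $w$,
\[
\phi_p^2=\frac{q^m}{S_w}\Pr\big[\mathrm{Bin}(n,\omega(p))=w\big].
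\]
If $|w/n-\omega(p)|\le c\varepsilon$ with $c$ small, then $q^m/S_w$ is negligible, because $p\ge p_0+\varepsilon$. For all other $w$ the binomial probability is negligible. Thus $f$ has negligible norm on $\mathcal A$ and negligible values off $\mathcal A$. Since $p\le p_2-\varepsilon$, the same holds for $\hat f$ and $\mathcal B$.

Let $L_1$ be the space of radial functions supported in $\mathcal A$, and $L_2$ the space of those whose transforms are supported in $\mathcal B$. As in \cite{DS}, the $\mathcal A\times\mathcal B$ block of the unitary Fourier matrix has norm at most $(|\mathcal A||\mathcal B|q^{-n})^{1/2}\le1/2$. Hence $\|g_1\|+\|g_2\|\le2\|g_1+g_2\|$ for $g_1\in L_1$ and $g_2\in L_2$.

Let $g=g_1+g_2$ be the orthogonal projection of $f$ on $L_1+L_2$. From $\|g\|^2=\langle f,g_1\rangle+\langle f,g_2\rangle$ we see that $\|g\|$ is negligible. The function $f^\circ=f-g$ vanishes on $\mathcal A$, and its transform vanishes on $\mathcal B$. Off these sets, radiality bounds $|g|^2$ and $|\hat g|^2$, respectively, by $(2n+2)\|g\|^2$.
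\end{IEEEproof}

The next proof starts from a finite field version of Rogers' mean value formula \cite{Rog}. It uses two theorems of Edmonds \cite{Edm} about a matroid on a set $E$. There are two disjoint bases if $|E\setminus T|\ge2(\rk E-\rk T)$ for all $T\subseteq E$. There are two bases covering $E$ if $|T|\le2\rk T$ for all $T\subseteq E$. For a code, $\rk T$ is the dimension of its projection on $T$, and the bases are the information sets.

\begin{prop}\label{clt}
Fix $\ell$ and let $f_1,\dots,f_\ell$ be admissible. Up to a negligible error, $\E\prod_aX(f_a^\circ)$ is the corresponding moment of a centered Gaussian vector with covariances $(q-1)\langle f_a,f_b\rangle$. The same holds for the variables $\Delta X(f_a^\circ)$, with the covariances doubled.
\end{prop}

\begin{IEEEproof}
View $\x_1,\dots,\x_\ell$ as the rows of a matrix with column space $U'\subseteq\F_q^\ell$. They all lie in $C$ with probability $q^{-m\dim U'}$. By M\"obius inversion this equals $\sum_{U\supseteq U'}\pi_U$, where $\pi_U=q^{-m\dim U}(1+O(q^{-m}))$. Therefore
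\[
\E\prod_aX(f_a^\circ)=\sum_{U\subseteq\F_q^\ell}(1+O(q^{-m}))\,\Gamma_U,\qquad
\Gamma_U=q^{-m\dim U}\sum_{(\x_a)\in U^n}\prod_af_a^\circ(\x_a),
\]
where $U^n$ is the set of matrices with all columns in $U$. We regard $U$ as a code of length $\ell$. If it has disjoint information sets $I,J$, the Cauchy--Schwarz inequality gives, for any functions $g_a$,
\begin{equation}\label{cs}
q^{-m\dim U}\sum_{U^n}\prod_a|g_a(\x_a)|\le\prod_{a\in I\cup J}\|g_a\|\prod_{a\notin I\cup J}\|g_a\|_\infty .
\end{equation}

For general $U$, choose a set $S$ of coordinates maximizing $|S|-2\rk S$. Let $U_1$ be the projection of $U$ on $S$, and let $U_2$ be the code on $\bar S$ formed by the words vanishing on $S$. The rank function of $U_2$ is $T\mapsto\rk(S\cup T)-\rk S$. By maximality and Edmonds' theorems, $U_1$ has two disjoint information sets, and two information sets of $U_2$ cover $\bar S$. The complements of the latter are disjoint information sets of $U_2^\perp$.

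When the rows in $S$ are fixed, the others run over a coset of $U_2^n$. By Poisson summation, $q^{-m\dim U_2}$ times the sum of $\prod_{a\in\bar S}f_a^\circ(\x_a)$ over this coset has modulus at most
\[
q^{-k\dim U_2^\perp}\sum_{(U_2^\perp)^n}\ \prod_{a\in\bar S}|\widehat{f_a^\circ}(\xi_a)| .
\]
Apply (\ref{cs}) to this expression, with $k$ in place of $m$, and then to $U_1$. All the norms are $O(n)$, so by Lemma \ref{trunc} $\Gamma_U$ is negligible as soon as one supremum norm occurs.

If none occurs, then $|S|=2\dim U_1$ and $|\bar S|=2\dim U_2$. The full set is then also a maximizer, so $U$ has complementary information sets $I,J$. Thus $U=\{(u,Mu):u\in\F_q^I\}$ with $M$ invertible. By (\ref{cs}) we may replace each $f_a^\circ$ by $f_a$ at negligible cost.

Suppose $M$ is not monomial. Admissibility gives $|f_a|\le n\phi_{s_a}$ with $s_a\in[p_0,p_2]$. Hence $|\Gamma_U|\le n^\ell\lambda^n$, where $\lambda$ is the cosine of the angle between the functions
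\[
u\mapsto\prod_{a\in I}s_a^{\mathbf 1[u_a\ne0]}\qquad\text{and}\qquad u\mapsto\prod_{b\in J}s_b^{\mathbf 1[(Mu)_b\ne0]}.
\]
If $\lambda=1$ these functions coincide, since both equal $1$ at $0$. Take logarithms and Fourier transforms, as in the character proof of MacWilliams' extension theorem. The transform of $\mathbf 1[\xi\cdot u\ne0]$ is supported exactly on the multiples of $\xi$. So every row of $M$ is a multiple of a unit vector, a contradiction. By compactness $\lambda\le1-c$, and $\Gamma_U$ is negligible.

If $M$ is monomial, it defines a perfect matching, and $\Gamma_U$ is the product of $\langle f_a,f_b\rangle$ over its pairs. Each matching comes from $(q-1)^{\ell/2}$ spaces $U$. Summing gives Wick's formula for Gaussian moments. The last assertion follows from the independence of the two codes.
\end{IEEEproof}

\section{Crossings of $P_\ast$ for random codes}

We first count the crossings in $[p_0,\bar p]$, assuming $p_0<p_1$, so that $\bar p=\min\{p_1,p_2\}$. In the variable $t=\sqrt n\,\theta(p)$, define the analytic function
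\[
Y(t)=\sqrt{\frac{q-1}{2}}\;\frac{\Delta P_\ast(p)}{\delta_1\sigma(p)} .
\]
For $p\in[p_0+\varepsilon,\bar p-\varepsilon]$, Proposition \ref{reduce}(c), Lemma \ref{trunc} and (\ref{cos}) show that $Y(t)$ differs negligibly in $\|\cdot\|_2$ from $Y^\circ(t)=\Delta X(\phi_p^\circ)/\sqrt{2(q-1)}$. By Proposition \ref{clt}, the $Y^\circ(t)$ have, up to negligible errors, centered Gaussian moments with covariances
\begin{equation}\label{cov}
0\le\cos^n\big((t-t')/\sqrt n\big)\le e^{-(t-t')^2/2}.
\end{equation}
Let $J_n$ be the $t$-interval corresponding to $[p_0+2\varepsilon,\bar p-2\varepsilon]$. Zeros are counted with multiplicity.

\begin{lemma}\label{local}
Suppose $p_0<p_1$ and fix a positive integer $A$. For $t\in J_n$ and integers $1\le L\le n^{1/5}$, the function $Y$ has at most $KL^2$ zeros within distance $L$ of $t$, with probability $1-O(L^{-A})$.
\end{lemma}

\begin{IEEEproof}
Take $L$ points $t_l\in J_n$, spaced by $1$ and within distance $L$ of $t$. By (\ref{cov}), the corresponding Gaussian covariance matrix has bounded eigenvalues. Diagonalizing it gives
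\[
\E\Big(\sum_l\big(Y^\circ(t_l)^2-1\big)\Big)^{2A}=O(L^A).
\]
By Markov's inequality, some $l$ has $|Y(t_l)|\ge1/2$, except with probability $O(L^{-A})$. By Proposition \ref{reduce}(b), Cauchy's formula and Markov's inequality, $|Y|\le e^{KL^2}$ on the disc of radius $5L$ about $t$, except with probability $e^{-L^2}$. Apply Jensen's formula to the discs of radii $2L$ and $4L$ about $t_l$.
\end{IEEEproof}

\begin{prop}\label{window}
If $p_0\le a<b\le\bar p$, then in probability
\[
\frac{N_\ast([a,b])}{\sqrt n}\longrightarrow\frac{\theta(b)-\theta(a)}{\pi}.
\]
The same limit holds for the interval $[a-\varepsilon,b+\varepsilon]$.
\end{prop}

\begin{IEEEproof}
Let $G$ be the centered Gaussian entire function which is real on $\mathbb R$ and has covariance $e^{-(t-t')^2/2}$ there. Almost surely its real zeros are simple and avoid any given point. By Rice's formula, their mean number per unit length is $1/\pi$ \cite{AW}.

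Take any sequence $t_n\in J_n$. Proposition \ref{reduce}(b) makes the functions $Y(t_n+\cdot)$ tight for locally uniform convergence in $\mathbb C$. By the method of moments, their finite-dimensional laws on $\mathbb R$ tend to those of $G$. So they converge in law to $G$. For two sequences whose distance tends to infinity, the limits are independent by (\ref{cov}).

By Hurwitz's theorem, a simple real zero of the limit attracts exactly one zero, which is real by conjugation symmetry. Hence the number $Z(t_n)$ of sign changes in $[t_n,t_n+1)$ converges in law to the number of zeros of $G$ in $[0,1)$. Lemma \ref{local} and the bound $Z\le n$ show that every moment of $Z(t)$ is bounded, uniformly in $n$ and $t\in J_n$.

Consequently $\E Z(t)\to1/\pi$ uniformly, and $\operatorname{Cov}(Z(t),Z(t'))\to0$ as $n$ and $|t-t'|$ tend to infinity. Sum over unit intervals and apply Chebyshev's inequality. What remains at either end has $t$-length $O(n^{1/6})$, and w.h.p.\ contains $O(n^{2/5})$ zeros by Lemma \ref{local}.
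\end{IEEEproof}

Two lemmas handle the remaining values of $p$. Both use the following form of Jensen's inequality.

\begin{itemize}
\item[(J)] Let $\Omega$ be a fixed disc, ellipse or strip. Let $F$ be analytic in $\Omega$, with $|F|\le n^K$ throughout and $|F(z_0)|\ge n^{-K}$ at some point $z_0$ of a fixed compact subset. Then any fixed bounded part of $\Omega$ contains $O(\varepsilon^{-1}\log n)=o(\sqrt n)$ zeros at distance at least $c\varepsilon$ from $\partial\Omega$.
\end{itemize}
Indeed, the Green function with pole $z_0$ is at least a constant times $\varepsilon$ at each such zero, and its sum over all zeros is at most $2K\log n$.

\begin{lemma}\label{small}
If $p_0<p_1$, then w.h.p.\ $N_\ast((0,p_0-\varepsilon])=o(\sqrt n)$.
\end{lemma}

\begin{IEEEproof}
Let $d$ be the least $w$ with $S_w=\binom nw(q-1)^w\ge q^m$, and put $D=d-\lceil\log n\rceil$. Then $d=n\omega(p_0)+O(\log n)$. The ratio $S_{w+1}/S_w$ decreases in $w$ and tends to $p_0^{-2}>1$ for $w=d+O(\log n)$. By the union bound, w.h.p.\ both codes have minimum distance at least $D$. Also $\sigma(p_0)\le np_0^D$ for large $n$, since $\sigma(p_0)^2=q^{-m}S_dp_0^{2d}/\Pr[\mathrm{Bin}(n,\omega(p_0))=d]$.

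\emph{Step 1: w.h.p.\ $\Delta A^1_w\ne0$ for some $w\le d+\log n$.} We use a Poisson approximation (compare \cite{HHLT}). Fix $l\ge0$ and let $w=d+l$. The mean $\nu$ of $A^1_w$ is bounded in $n$ and is at least $cp_0^{-2l}$ for large $n$. In the $\ell$-th factorial moment of $A^1_w$, linearly independent tuples of lines contribute $\nu^\ell+o(1)$.

In a dependent tuple, some member is a combination of $s\ge2$ members of a basis chosen from the tuple. A sum of $s$ independent uniform vectors of weight $w$ has, w.h.p., weight $(1-1/q)(1-\beta^s)n+o(n)$, where $\beta=1-q\omega(p_0)/(q-1)\in(0,1)$. For $s\ge2$ this differs from $w$, so dependent tuples contribute $o(1)$. Thus $A^1_w$ is asymptotically Poisson, and $\limsup\Pr[\Delta A^1_w=0]=O(p_0^l)$. Now let $l\to\infty$.

\emph{Step 2: w.h.p.,}
\begin{equation}\label{rest}
\sum_r|e_r|\,b_r(p)\le e^{-cn}p^D\qquad\text{for all }0<p\le p_0 .
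\end{equation}
Let $r_0=\lceil D+(n-D)p_0\rceil$. Then $r_0=n\eta(p_0)+O(\log n)\le m-cn$. For $r\ge r_0$ the function $b_r(p)/p^D$ increases on $(0,p_0]$, so these terms are controlled by Proposition \ref{reduce}(c) at $p_0$.

When both minimum distances are at least $D$, we have $e_r=0$ for $r<D$, and $\Delta\chi_V=0$ whenever $w(V)<D$. So for $D\le r\le r_0$ we may replace $e_r$ by the part $e_r'$ of its expansion with $w(V)\ge D$. For such $V$, the ratio $v_r(V)/\binom{n-D}{r-D}^2$ is nondecreasing in $r$. Therefore (\ref{vsum}) gives
\[
\frac{\|e_r'\|_2}{\binom{n-D}{r-D}}\le\frac{Kq^{(r_0-m)/2}\sigma(p_0)}{\binom{n-D}{r_0-D}b_{r_0}(p_0)}\le e^{-cn},
\]
because the last denominator is at least $cp_0^D/\sqrt n$. Markov's inequality and $\sum_r\binom{n-D}{r-D}b_r(p)=p^D$ yield (\ref{rest}).

\emph{Step 3.} Let $\Omega\subseteq\{|z|<p_0\}$ be an ellipse with major axis $[-\alpha,p_0]$. Choose $\alpha>0$ and the minor axis small enough that (\ref{cplx}) and (\ref{rest}) give
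\[
|\Delta P_\ast(z)-\delta_1\Delta W(z)|\le e^{-cn}|z|^D\qquad(z\in\Omega).
\]
Since $\|\Delta A^1_w\|_2\,p_0^w\le K\sigma(p_0)$, w.h.p.\ the polynomial $\Delta W(z)/z^D$ is bounded by $n^3$ on $\Omega$. By Step 1 it has a nonzero integer coefficient in degree $O(\log n)$. Its maximum modulus on a fixed small circle about $0$ is therefore at least $n^{-K}$. Apply (J) to $\Delta P_\ast(z)/z^D$.
\end{IEEEproof}

\begin{lemma}\label{plateau}
Assume (\ref{mid}), let $y_1=p_1/(1-p_1)$, and fix $c>0$. W.h.p., the ambiguity curves have $o(\sqrt n)$ crossings with $y\ge(1+c\varepsilon)y_1$, and the decoding curves have $o(\sqrt n)$ crossings with $(1+c\varepsilon)y_1\le y\le(1-c\varepsilon)q^2y_1$.
\end{lemma}

\begin{IEEEproof}
We have $\phi_{p_1}=\sigma(p_1)^{-1}\sum_Rb_{|R|}(p_1)\mathbf 1_{\F^R}$. Let $f$ be the part of this sum with $|R|=m$. All the summands and their transforms are nonnegative, so $0\le f\le\phi_{p_1}$ and $0\le\hat f\le\hat\phi_{p_1}$. Moreover,
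\[
\|f\|\ge\langle f,\phi_{p_1}\rangle=T_{p_1}(|R|=m)\ge\frac1{K\sqrt n}.
\]
By (\ref{mid}), $f/\|f\|$ is admissible for large $n$. So $\Delta X(f)/\|f\|$ has a nondegenerate normal limit, by Lemma \ref{trunc} and Proposition \ref{clt}.

Now $\Delta X(f)=(q-1)b_m(p_1)\Delta B_m/\sigma(p_1)$ and $\gamma_m\ge\delta_1/4$. Proposition \ref{reduce}(d) thus gives $b_m(p_1)|\Delta Q_m|\ge\sigma(p_1)/n$ w.h.p. Together with Proposition \ref{reduce}(a) and Chebyshev's inequality, this shows that w.h.p.
\[
|\Delta Q_r|\le n^2|\Delta Q_m|\,y_1^{m-r}\qquad(r\le m).
\]
For ambiguity, apply (J) to $\sum_{r\le m}(\Delta Q_r/\Delta Q_m)z^{m-r}$ on the disc $|z|<1/y_1$, with $z=1/y$ and $z_0=0$.

For decoding, the dual pair also satisfies (\ref{mid}), with $1/(qy_1)$ in place of $y_1$. By (\ref{dual}), its bound reads $|\Delta Q_r|\le n^2|\Delta Q_m|(q^2y_1)^{m-r}$ for $r\ge m$. Hence $\sum_r(\Delta Q_r/\Delta Q_m)e^{(r-m)z}$ is $O(n^3)$ on the strip $\log y_1<\operatorname{Re}z<\log(q^2y_1)$. Its mean on a vertical segment of length $2\pi$ is $1$, so (J) applies with $z=\log y$.
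\end{IEEEproof}

\begin{theorem}[Crossings of two random codes]\label{main}
Fix $q$ and $\rho\in(0,1)$, let $k=\rho n+O(1)$, and choose two $[n,k]_q$-codes independently and uniformly.
\begin{itemize}
\item[(a)] For every rate, w.h.p.\ $N_\ast\ge(\kappa_\ast-o(1))\sqrt n$. Here $\kappa_{\dec}>0$ always, and $\kappa_{\amb}>0$ exactly when $p_0<p_1$.
\item[(b)] If $p_0<p_1<p_2$, then $N_\ast/\sqrt n\to\kappa_\ast$ in probability.
\item[(c)] If $\rho=1/2$, then $N_{\dec}/N_{\amb}\to2$ in probability.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Proposition \ref{window} gives $(\kappa_{\amb}+o(1))\sqrt n$ crossings of either kind in $(p_0,\bar p)$, and these have $y<y_1$. For decoding, apply it also to the dual pair, which is uniformly distributed. By Proposition \ref{basic}, this gives $(\theta(p_2)-\theta(\bar p)+o(1))\sqrt n/\pi$ crossings of the dual curves, all with $y<1/(qy_1)$. By (\ref{dual}) they are crossings of the original curves with $y>q^2y_1$. The two counts add up to $(\kappa_{\dec}+o(1))\sqrt n$.

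(b) Lemma \ref{small} and Proposition \ref{window} count all crossings with $p\le p_1+\varepsilon$. For ambiguity, Lemma \ref{plateau} covers the rest. For decoding, use the first two results for both the pair and its dual. Lemma \ref{plateau} covers the interval left between them.

(c) Combine (b) with Proposition \ref{basic}(iv).
\end{IEEEproof}

\section{Crossings and separability properties}\label{sep}

We now consider arbitrary pairs of $[n,k]_q$-codes with $0<k<n$. The Singleton defect of a code of minimum distance $d_1$ is $n-k+1-d_1$. Let $s$ be the larger defect of the two codes, and $s^\perp$ the larger defect of their duals.

\begin{prop}\label{descartes}
$N_{\amb}\le\max\{s-1,0\}$ and $N_{\dec}\le\max\{s+s^\perp-2,0\}$.
\end{prop}

\begin{IEEEproof}
A nonzero $\Delta Q_r$ requires $r\ge m+1-s$. It also requires $r\le m$ for ambiguity and, by (\ref{dual}), $r\le m-1+s^\perp$ for decoding. Apply Descartes' rule of signs to $\sum_r\Delta Q_ry^r$.
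\end{IEEEproof}

In particular, the ambiguity curves of AMDS codes with the same $n$ and $k$ never cross, as the formula for them in \cite{LF} also shows. In general both bounds are less than $n$, and this order is attained. The construction uses threefold symmetry, as Tutte's rotors do \cite{Tut}, to isolate two conjugate eigenvalues of a transfer operator. That eigenvalues of equal modulus produce many zeros is familiar from \cite{BKW}.

\begin{theorem}\label{linear}
For every $q$ and every nonempty open interval $I\subseteq(0,1)$ there is $c>0$ with the following property. If $\min\{k,n-k\}$ is large enough, some pair of $[n,k]_q$-codes has both $N_{\amb}(I)$ and $N_{\dec}(I)$ at least $c\min\{k,n-k\}$.
\end{theorem}

\begin{IEEEproof}
Put $\Phi(p,u)=\sum_Rb_{|R|}(p)u^{\dim[\mathbf 0]_R}$. Then $1-P_{\amb}=\Phi(p,0)$ and $1-P_{\dec}=\Phi(p,1/q)$. For the cut code of a connected multigraph, $\dim[\mathbf 0]_R+1$ is the number of components after deleting the edges in $R$. So for a positive integer $u$, the quantity $u\Phi$ is the total weight of the $u$-colorings of the vertices, where each edge with differently colored ends contributes a factor $p$.

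Take vertices $(a,l)$ with $a\in\mathbb Z_3$ and $0\le l\le L$. For $l<L$, join $(a,l)$ to $(a,l+1)$ by two edges and to $(a+1,l+1)$ by one. Add the edge $(1,0)(2,0)$. Finally add $(2,L)(0,L)$ to obtain the first graph, or $(0,L)(1,L)$ to obtain the second. Both cut codes are $[9L+2,3L+2]_q$-codes.

For an integer $u\ge3$, let $\mathcal T$ be the operator that sums a function over the colorings $\tau$ of one layer, weighted by the edges to the preceding layer. It commutes with permutations of the colors and with the rotation of $\mathbb Z_3$. The functions invariant under color permutations form a five-dimensional space. In that space, with $\zeta$ denoting the cube root of unity $(-1+\sqrt{-3})/2$, the function
\[
\Psi(\tau)=\mathbf 1[\tau_1=\tau_2]+\zeta\,\mathbf 1[\tau_2=\tau_0]+\zeta^2\,\mathbf 1[\tau_0=\tau_1]
\]
spans a one-dimensional eigenspace of the rotation. Hence $\mathcal T\Psi=\lambda\Psi$. Evaluating at a coloring with $\tau_0\ne\tau_1=\tau_2$ and writing $v=u-2$ gives
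\[
\lambda=(p+p^2+vp^3)\big(p+p^5+vp^6+\zeta(p^2+p^4+vp^6)\big)+\zeta^2(2p^3+vp^6)(1+p^3+vp^3).
\]
The weights of the two final edges differ by $\frac2{\sqrt3}(1-p)\operatorname{Im}\Psi$. The extra edge in layer $0$ has weight $p+(1-p)\mathbf 1[\tau_1=\tau_2]$. Since $\sum_\tau\Psi=0$ and $\sum_\tau\mathbf 1[\tau_1=\tau_2]\Psi=u^2-u$, we get
\[
\Delta\Phi(p,u)=\frac2{\sqrt3}(u-1)(1-p)^2\operatorname{Im}(\lambda^L).
\]
This is a polynomial identity in $u$, so it holds for $u=0$ and $u=1/q$.

For either value, $\lambda=p^2+O(p^3)$ and $\operatorname{Im}\lambda=-\frac{\sqrt3}2p^3+O(p^4)$. So $\lambda$ is not a constant multiple of a real polynomial. On a subinterval of $I$ where $\lambda\ne0$, its argument is therefore nonconstant, and $\operatorname{Im}(\lambda^L)$ changes sign at least $cL$ times for large $L$.

Take $L=\lfloor\min\{(k-2)/3,(n-k)/6\}\rfloor$, and add the same direct summand to both codes to reach the parameters $[n,k]$. This multiplies $\Delta\Phi$ by a function that is positive for $0<p<1$.
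\end{IEEEproof}

\section{Conclusion}

At a fixed rate, the error curves of two codes can cross a number of times proportional to $n$. For random codes satisfying (\ref{mid}), the number is $(\kappa_\ast+o(1))\sqrt n$, with different constants for ambiguity and decoding. For the other rates we proved the lower bound, but not that the crossings outside the intervals considered are $o(\sqrt n)$. We expect that they are. In that case the ambiguity curves of random codes would cross only $o(\sqrt n)$ times at high rates, while their decoding curves would still cross on the order of $\sqrt n$ times.

\end{document}
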